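\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,framed,tikz}
\usepackage[square]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\title{A Counting Proof for the Critical Neighborhood Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The critical neighborhood auction of Li, Hao and Zhao sells $K$ identical items to unit-demand buyers through a network of intermediaries, who have disjoint sets of buyers and known non-negative costs per transaction. Their main result is that this auction is efficient, individually rational and truthful, and earns at least as much as the Vickrey-Clarke-Groves (VCG) mechanism, whether VCG is run with the intermediaries or without them. We give a simpler proof. Each intermediary's reward is the length of an interval of prices, and no price lies in more than $K$ of these intervals. This count replaces the decomposition of the revenue into telescoping sums along trading paths. The original proof treats trees, and its key inequality can fail on other networks. Ours applies to arbitrary connections between the intermediaries.
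\end{abstract}

\section{Introduction}

A seller often reaches most of her customers through brokers, dealers and platforms. Each of these has its own clients and contacts, and decides whom to tell about a sale. Rewarding them for spreading the news brings in more bidders, but it helps the seller only if the stronger competition pays for the rewards.

Diffusion auctions address this trade-off. They were introduced for one item in a social network by \citet{li2017}, and multi-unit versions were studied by \citet{zhao2018} and \citet{kawasaki2020}. \citet{li2018} separated buyers from intermediaries and gave an efficient single-item auction without deficit on networks with transaction costs. See \citet{guo2021} for a survey.

The closest work is that of \citet{li2022}, who proposed the critical neighborhood auction (CNA) for $K$ identical items, unit-demand buyers and intermediaries with private sets of buyers. The substantial part of their analysis shows that the seller never loses by involving the intermediaries. It builds a graph of the winning transactions, argues that nobody outside this graph is paid, splits each reward among the paths through its recipient, and bounds each path by a telescoping sum, as in the single-item papers. The proof is written for trees, and the extension to arbitrary connections is asserted without proof.\footnote{A later journal article \citep{li2024} develops the CNA into a family of auctions. We have not been able to consult its proofs, and our comparisons refer to \citet{li2022}.}

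We replace these four steps by one count. If several intermediaries are rewarded at a price $t$, then each has a losing buyer worth at least $t$ net of costs. Deleting the intermediary who is deepest in the network does not affect the buyers of the others, yet it leaves fewer than $K$ buyers worth at least $t$. So at most $K$ intermediaries are rewarded at any price, and the $K$ items pay for them. This works for every network of intermediaries with non-negative costs and disjoint sets of buyers.

The mechanism and its guarantees are due to \citet{li2022}, and our contribution is the counting argument. To be self-contained we also prove the other guarantees. For truthfulness and for the comparison with VCG on the whole network, we use shortened forms of their arguments. For non-degeneracy, we make explicit a condition on the size of the market that they leave implicit, and show that it is necessary.

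\section{Preliminaries}\label{sec:model}

We recall the model of \citet{li2022}.

\subsection{The Intermediary Model}

A seller $s$ has $K\ge1$ identical items. The other agents form a finite set $N$, partitioned into intermediaries $I$ and buyers $B$. Buyer $j$ wants one item and values it at $v_j\ge0$. Each $i\in I\cup\{s\}$ has links to a set $r_i\subseteq N\setminus\{i\}$ of neighbors, and \emph{owns} the buyers in $r_i$. A buyer has at most one owner and no outgoing links. The links between intermediaries are arbitrary.

A transaction sends an item along a path from $s$ to a buyer. A link from intermediary $i$ to agent $k$ has a known cost $w_{ik}\ge0$ per item, and the seller's own links are free. Figure~\ref{fig:ex} shows our running example.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  m/.style={draw,rectangle,minimum size=7mm},
  b/.style={draw,circle,inner sep=2.5pt}]
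\node[m] (s) at (0,0) {$s$};
\node[m] (A1) at (2,0) {$A_1$};
\node[m] (A2) at (4,0) {$A_2$};
\node[m] (A3) at (6,0) {$A_3$};
\node[b] (x) at (4,-1.2) {$1$};
\node[b] (y1) at (7.8,-0.9) {$1$};
\node[b] (y2) at (7.8,0) {$2$};
\node[b] (y3) at (7.8,0.9) {$3$};
\draw[->] (s)--(A1); \draw[->] (A1)--(A2); \draw[->] (A2)--(A3);
\draw[->] (A1) to[bend left=40] node[above] {cost $2$} (A3);
\draw[->] (A2)--(x);
\draw[->] (A3)--(y1); \draw[->] (A3)--(y2); \draw[->] (A3)--(y3);
\end{tikzpicture}
\caption{A market with $K=2$. Circles are buyers, labeled by their values. Unlabeled links are free.}
\label{fig:ex}
\end{figure}

\subsection{The Auction Model}

The type $\theta_k$ of an agent is her value if she is a buyer, and her neighbor set if she is an intermediary. The set $r_s$ is fixed, and any types that give each buyer at most one owner are possible. Buyer $j$ reports a bid $v'_j\ge0$, and intermediary $i$ reports a set $r'_i\subseteq r_i$. We write $\theta'$ for the profile of reports and $\theta'_{-k}$ for the profile with $k$ deleted. An agent is \emph{valid} if she can be reached from $s$ along reported links.

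From the reports of the valid agents, a mechanism $M$ selects at most $K$ transactions along reported links and sets payments. Invalid agents pay nothing. An agent's utility is her value for the item she receives, if any, minus her payment. The revenue $R(M,\theta')$ is the sum of the payments minus the transaction costs.

\begin{defn}
A mechanism is \emph{efficient} if it maximizes the winners' total bid minus the transaction costs. It is \emph{incentive compatible} (IC) if a truthful report always maximizes an agent's utility, and \emph{individually rational} (IR) if a truthful report always gives non-negative utility. It is \emph{non-degenerated} if, for each intermediary, there are a type profile and a misreport whose utility is non-negative but strictly below that of her truthful report.
\end{defn}

Let $d_k$ be the cost of a cheapest reported path from $s$ to $k$, with $d_k=\infty$ if $k$ is invalid. The \emph{score} of buyer $j$ is $v'_j-d_j$. Let $W^{(m)}(\theta')$ be the $m$th highest non-negative score, or $0$ if there are fewer than $m$. We use three facts.
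\begin{itemize}
\item[(F1)] For $t>0$, we have $W^{(m)}(\theta')\ge t$ exactly when at least $m$ buyers score at least $t$.
\item[(F2)] Deleting links or agents raises no score, and hence raises no $W^{(m)}$.
\item[(F3)] A buyer $j$ owned by intermediary $i$ has the same score under all reports of $i$ that include $j$. Indeed $d_j=d_i+w_{ij}$, and a path to $i$ uses no link leaving $i$.
\end{itemize}

\section{The Benchmark: The VCG Mechanism}\label{sec:vcg}

The efficient allocation serves the $K$ buyers with the highest non-negative scores, or all such buyers if there are fewer, along cheapest paths. Its welfare is
\begin{equation}\label{eq:welfare}
W^*(\theta')=W^{(1)}(\theta')+\dots+W^{(K)}(\theta').
\end{equation}
Ties are broken by a random order of the buyers, drawn independently of the reports. All our statements hold for each fixed order. The VCG mechanism \citep{vickrey,clarke,groves} takes the following form.

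\begin{framed}
\noindent\textbf{The VCG Mechanism}
\begin{itemize}
\item \textbf{Allocation policy:} Use the efficient allocation.
\item \textbf{Payment policy:} Agent $k$ pays $W^*(\theta'_{-k})-W^*(\theta')$, plus $v'_k$ if she wins an item.
\end{itemize}
\end{framed}

VCG without intermediaries (VCG-WI) is this mechanism run among the seller's own buyers. Put $p=W^{(K+1)}(\theta')$, and let $q$ be the value of $W^{(K+1)}$ after all intermediaries are deleted. Every loser scores at most $p$, and $0\le q\le p$ by (F2). The next statement is the usual description of a multi-unit Vickrey auction. All proofs are in the appendix.

\begin{prop}\label{prop:buyers}
The VCG mechanism is IC and IR for the buyers, and their payments minus the transaction costs total $Kp$. In particular, $R(\text{VCG-WI},\theta')=Kq$.
\end{prop}

In Figure~\ref{fig:ex}, the buyers of values $3$ and $2$ win and pay $p=1$ each. Deleting $A_1$, $A_2$ or $A_3$ lowers the welfare from $5$ to $0$, $1$ or $1$, respectively. VCG therefore pays out $5+4+4$, and its revenue is $-11$.

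\section{Critical Neighborhood Auction}\label{sec:cna}

We first express the rewards of the CNA as lengths of intervals, and then derive its guarantees.

\subsection{The Mechanism}

\citet{li2022} define the \emph{critical neighborhood} of intermediary $i$ as the members of $r'_i$ who are intermediaries or lie on a selected transaction. It is easier to work with its complement in $r'_i$, which is
\[
L_i=\{\text{buyers in $r'_i$ who lose under $\theta'$}\}.
\]

\begin{framed}
\noindent\textbf{Critical Neighborhood Auction (CNA)}
\begin{itemize}
\item \textbf{Allocation policy:} Use the efficient allocation.
\item \textbf{Payment policy:} Buyers pay as in VCG. Intermediary $i$ receives $b_i-a_i$, where
\[
a_i=W^{(K)}(\theta'_{-i}),\qquad b_i=W^{(K)}(L_i,\theta'_{-i}).
\]
\end{itemize}
\end{framed}

By (F2) we have $q\le a_i\le b_i$. We call $(a_i,b_i]$ the \emph{reward interval} of $i$. When $i$ reports $L_i$, paths through her lead only to $L_i$. Together with (F3), this gives one more fact.
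\begin{itemize}
\item[(F4)] Under $(L_i,\theta'_{-i})$, the buyers in $L_i$ score as under $\theta'$, and all others score as under $\theta'_{-i}$.
\end{itemize}

In Figure~\ref{fig:ex}, the reward interval of $A_1$ is empty, and those of $A_2$ and $A_3$ are both $(0,1]$. The revenue is $0$.

\subsection{Theoretical Analysis}

Non-degeneracy needs enough buyers: with at most $K$ of them, the CNA never pays a reward. Call the market \emph{large enough} if for each intermediary $i$ there are $m\in\{1,\dots,K\}$ and a type profile in which $i$ is valid and owns at least $2m$ buyers, while at least $K-m$ buyers are valid without her. For example, it suffices that $r_s$ contains an intermediary and that $2K$ buyers lie outside $r_s$.

\begin{theorem}\label{thm:ic}
The CNA is efficient, IC and IR. It is non-degenerated if and only if the market is large enough.
\end{theorem}

The intermediaries are truthful because inviting more neighbors can only enlarge $L_i$. As for revenue, VCG pays an intermediary her effect on all $K$ terms of \eqref{eq:welfare}, while the CNA pays at most her effect on the last term.

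\begin{prop}\label{prop:vcg}
At every profile $\theta'$, the revenue of the CNA is at least that of VCG.
\end{prop}

It remains to compare the CNA with VCG-WI. By Proposition~\ref{prop:buyers}, the intermediaries raise the seller's net receipts from buyers by $K(p-q)$. The following count shows that their rewards fit within this amount.

\begin{lemma}\label{lem:count}
Every reward interval is contained in $(q,p]$, and no number lies in the reward intervals of more than $K$ intermediaries.
\end{lemma}

The intervals thus have total length at most $K(p-q)$, which gives the main theorem.

\begin{theorem}\label{thm:rev}
At every profile $\theta'$, we have $R(\text{CNA},\theta')\ge Kq=R(\text{VCG-WI},\theta')\ge0$.
\end{theorem}

Theorem~\ref{thm:ic}, Proposition~\ref{prop:vcg} and Theorem~\ref{thm:rev} correspond to Theorem~2, Proposition~2 and Theorem~3 of \citet{li2022}. Their route to the last result is their Lemma~1, which implies on trees that the payments along each winning path cover its cost. This can fail on other networks. In Figure~\ref{fig:ex}, each winner pays $1$, while the intermediaries on her path receive $2$ in total. Lemma~\ref{lem:count} above needs no such inequality, and its bound $K$ is attained in this example.

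\section{Conclusions}

The CNA earns at least as much as a sale without intermediaries because at most $K$ intermediaries are rewarded at each price. All that the count needs from the connections between intermediaries is a tree of cheapest paths, which always exists. It does rely on identical items, unit demand and a single owner for each buyer. It would be interesting to know whether a similar count can guide the design of rewards when these assumptions are relaxed.

\begin{thebibliography}{10}

\bibitem[Clarke(1971)]{clarke}
Edward H. Clarke.
Multipart pricing of public goods.
\emph{Public Choice}, 11(1):17--33, 1971.

\bibitem[Groves(1973)]{groves}
Theodore Groves.
Incentives in teams.
\emph{Econometrica}, 41(4):617--631, 1973.

\bibitem[Guo and Hao(2021)]{guo2021}
Yuhang Guo and Dong Hao.
Emerging methods of auction design in social networks.
In \emph{IJCAI}, pages 4434--4441, 2021.

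\bibitem[Kawasaki et~al.(2020)]{kawasaki2020}
Takehiro Kawasaki, Nathana\"el Barrot, Seiji Takanashi, Taiki Todo, and Makoto Yokoo.
Strategy-proof and non-wasteful multi-unit auction via social network.
In \emph{AAAI}, pages 2062--2069, 2020.

\bibitem[Li et~al.(2017)]{li2017}
Bin Li, Dong Hao, Dengji Zhao, and Tao Zhou.
Mechanism design in social networks.
In \emph{AAAI}, pages 586--592, 2017.

\bibitem[Li et~al.(2018)]{li2018}
Bin Li, Dong Hao, Dengji Zhao, and Tao Zhou.
Customer sharing in economic networks with costs.
In \emph{IJCAI}, pages 368--374, 2018.

\bibitem[Li et~al.(2022)]{li2022}
Bin Li, Dong Hao, and Dengji Zhao.
Multi-unit diffusion auctions with intermediaries.
arXiv:2203.07796, 2022.

\bibitem[Li et~al.(2024)]{li2024}
Bin Li, Dong Hao, and Dengji Zhao.
Diffusion auction design with transaction costs.
\emph{Autonomous Agents and Multi-Agent Systems}, 38, 2024.

\bibitem[Vickrey(1961)]{vickrey}
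William Vickrey.
Counterspeculation, auctions, and competitive sealed tenders.
\emph{The Journal of Finance}, 16(1):8--37, 1961.

\bibitem[Zhao et~al.(2018)]{zhao2018}
Dengji Zhao, Bin Li, Junping Xu, Dong Hao, and Nicholas R. Jennings.
Selling multiple items via social networks.
In \emph{AAMAS}, pages 68--76, 2018.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof for Section~\ref{sec:vcg}}

\begin{proof}[Proof of Proposition~\ref{prop:buyers}]
Deleting a loser leaves $W^*$ unchanged, so she pays nothing. Deleting a winner $j$ replaces her score $v'_j-d_j$ in \eqref{eq:welfare} by $W^{(K)}(\theta'_{-j})=p$, so she pays $d_j+W^{(K)}(\theta'_{-j})$. This price does not depend on her bid, and a valid buyer wins when she bids above it and loses when she bids below it. This gives IC and IR. Net of costs, each winner pays $p$, and either there are $K$ winners or $p=0$.
\end{proof}

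\section{Proofs for Section~\ref{sec:cna}}

\begin{proof}[Proof of Theorem~\ref{thm:ic}]
Efficiency holds by definition, and Proposition~\ref{prop:buyers} covers the buyers. Let intermediary $i$ enlarge her report. A buyer in $L_i$ keeps her score by (F3), and no rival's score falls by (F2), so she still loses. Thus $L_i$ can only grow, and by (F2) so can $b_i$, while $a_i$ is unchanged. The empty report earns $0$. This proves IC and IR.

It also shows that the CNA is non-degenerated exactly when each intermediary $i$ earns a positive reward at some type profile. If the market is large enough, take $m$ and the network from that definition. Choose values so that $K-m$ buyers score $2$ without $i$, while $m$ of $i$'s buyers score $2$ and another $m$ of them score $1$. Give all other buyers value $0$. The $m$ buyers of score $1$ lose, so $a_i=0$ and $b_i=1$.

Conversely, suppose that $a_i<b_i$ at a type profile $\theta$. By (F1), exactly $K-m$ buyers score at least $b_i$ without $i$, for some $m\in\{1,\dots,K\}$. By (F4), at least $m$ members of $L_i$ score at least $b_i$ under $\theta$. Hence $i$ is valid, and there are $K$ winners who also score at least $b_i$. Of these $K+m$ buyers, at least $2m$ fall below $b_i$ when $i$ is deleted. The seller owns none of those who fall, and reassigning them to $i$ gives the required profile.
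\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:vcg}]
The two mechanisms differ only in the rewards. By (F2) and \eqref{eq:welfare},
\[
b_i-a_i\le W^{(K)}(\theta')-W^{(K)}(\theta'_{-i})\le W^*(\theta')-W^*(\theta'_{-i}),
\]
and the right side is the VCG reward of $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
Fix $t$ such that $S=\{i\in I: a_i<t\le b_i\}$ is non-empty. Since every $a_i\ge q$, we have $t>q\ge0$. For $i\in S$, by (F1), fewer than $K$ buyers score at least $t$ under $\theta'_{-i}$, but at least $K$ do under $(L_i,\theta'_{-i})$. By (F4), $i$ therefore owns a loser $j_i$ who scores at least $t$ under $\theta'$. In particular, $i$ is valid and $t\le p$.

Take a tree of cheapest paths from $s$ to the valid agents, and let $k$ be a member of $S$ of greatest depth in it. For $i\in S\setminus\{k\}$, the tree path to $i$, and hence to $j_i$, avoids $k$. These $|S|-1$ distinct buyers thus still score at least $t$ under $\theta'_{-k}$. As $a_k<t$, we get $|S|-1<K$.
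\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rev}]
By Proposition~\ref{prop:buyers} and Lemma~\ref{lem:count},
\begin{align*}
R(\text{CNA},\theta')&=Kp-\sum_{i\in I}(b_i-a_i)
=Kp-\int_q^p\bigl|\{i\in I:a_i<t\le b_i\}\bigr|\,dt\\
&\ge Kp-K(p-q)=Kq=R(\text{VCG-WI},\theta')\ge0.\qedhere
\end{align*}
\end{proof}

\end{document}
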